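# Sharing Ranked Prizes among Heterogeneous Users: On the Uniqueness of Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Qin, Yu and Liu proved that proportional rewards for user-generated content admit a pure Nash equilibrium (PNE) when the users' abilities are publicly known. They left private abilities open. We strengthen their theorem from existence to uniqueness, and extend it to private types and several prizes. Users have independent types, quality caps and convex costs. They are ranked by repeated proportional draws, and the prizes are nonincreasing in rank, with the last prize zero. Our main result is that, when types are identically distributed, there is exactly one equilibrium for every such prize vector and every type distribution. For different type distributions, including full information, we prove existence for every such prize vector and uniqueness for a class strictly larger than the convex ones.

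## 1 Introduction

A website that relies on user-generated content (UGC) must reward people whose abilities differ. To compare reward rules, it needs to predict how these people respond. An existence theorem is a first step, but the prediction is definite only if the equilibrium is unique.

Xia et al. (2014) model ability as an upper bound on the quality a user can produce. Their Theorem 1 gives a PNE for the mechanism $\mathcal M_4$, which has proportional allocation, continuous actions, linear costs and full information. They leave its partial-information counterpart open.

Sites often give several prizes of different sizes. We therefore study *ranked proportional allocation*. Contributors are drawn one at a time with probability proportional to quality, and the $k$-th one drawn receives $V_k$. Here $V_1\ge\dots\ge V_N=0$ and $V_1>0$. The vector $(R,0,\dots,0)$ gives the same expected rewards as proportional allocation.

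For independent types and convex costs, we obtain the following results.

1. In the *full-information setting*, and more generally for arbitrary type distributions, a PNE exists (Theorem 2). It is unique if $(N-k)(N-k+1)(V_k-V_{k+1})$ is nonincreasing in $k$ (Theorem 3). This covers $\mathcal M_4$, all convex prize vectors and some strictly concave ones.

2. In the *partial-information setting*, where types are identically distributed, the equilibrium is unique **with no further condition on the prizes or the distribution** (Theorem 10). This is our main result. It excludes asymmetric and mixed equilibria too. The proof matches the crossings of two equilibrium distributions with an alternating sequence of types, and uses exponential sums to show that one of these types is not optimizing.

## 2 Related work

With one prize, the game is a Tullock lottery contest. Uniqueness under full information is due to Szidarovszky and Okuguchi (1997), and to Yamazaki (2008) with budget constraints. Under incomplete information, Einy et al. (2015) and Haimanko (2021) prove existence. Ewerhart (2014) proves uniqueness for independent, continuously distributed costs, and Ewerhart and Quartieri (2020) give uniqueness conditions that allow private budgets. The one-prize case of our results is thus largely known.

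With several prizes, the game is the nested lottery contest of Clark and Riis (1996). Its description by exponential clocks is standard (Fu and Lu 2012). The closest work is by Fu, Wu and Zhu. Their 2022 paper establishes existence and also treats incomplete information. Theorem 2 is a version of this result for our model, included for completeness. Their 2023 paper proves uniqueness for identical players, and for asymmetric players under further conditions. Those conditions may overlap with the full-information case of Theorem 3.

Theorem 10 differs from this work in allowing both arbitrary prize gaps and an arbitrary spread of privately known abilities. We know of no earlier uniqueness theorem for this setting.

We borrow several ideas. Theorem 2 uses a perturbed game, as Xia et al. do. Theorem 3 refines the monotonicity argument of Rosen (1965) and Goodman (1980). The plan of first excluding asymmetric equilibria by comparing two players comes from Chawla and Hartline (2013), who study auctions. Lemmas 6 and 7 are variation-diminishing statements in the spirit of Karlin (1968).

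## 3 Model

There are $N\ge2$ users. User $i$ privately observes a type $\theta_i$ with distribution $F_i$, and the types are independent. A type determines a cap $q\in(0,1]$ and a cost function $c$ on $[0,q]$, both measurably. The cost is continuous, convex and strictly increasing, with $c(0)=0$. Xia et al. take a cost proportional to $x/q$.

In the *full-information setting* every $F_i$ is a point mass. In the *partial-information setting* all $F_i$ equal one distribution $F$.

User $i$ chooses a quality $x_i\in[0,q]$ and is *active* if $x_i>0$. The mechanism $\mathcal M_V$ draws the active users without replacement, proportionally to quality, and pays $V_k$ to the $k$-th. Inactive users receive nothing. Throughout,
$$V_1\ge\dots\ge V_N=0,\qquad V_1>0 .$$
Write $\Delta_k=V_k-V_{k+1}$ and $R=\sum_kV_k$, and let $K$ be the number of positive prizes.

Utility is expected reward minus cost. In an equilibrium almost every type plays a best response. We identify strategies that agree almost everywhere.

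Give user $j$ an independent exponential clock of rate $x_j$, which never rings if $x_j=0$. The order of ringing has the same law as the order of the draws. Fix the strategies of the rivals of $i$, and let
$$H_i(t)=\mathbb E\,V_{1+\#\{\text{rivals of } i\text{ whose clocks ring by time }t\}} .$$
This function is nonincreasing. Let $\nu_i=-dH_i$, a finite measure on $(0,\infty)$, and put
$$r_i(x)=V_1-\int e^{-xt}\,d\nu_i(t),\qquad g_i(x)=\int te^{-xt}\,d\nu_i(t).$$
The expected reward for $x>0$ is $\int_0^\infty xe^{-xt}H_i(t)\,dt=r_i(x)$, and $g_i$ is the marginal reward. The reward for $x=0$ is zero, although $r_i(0)=H_i(\infty)$ may be positive.

**Lemma 1.** *For each type, $r_i-c$ has exactly one maximizer $x$. No other action is a best response, and $x$ is one unless $x=0<r_i(0)$. If $x$ and $y$ are best responses of the same type to marginal rewards $g$ and $\tilde g$, then $g(x)$ and $\tilde g(y)$ are finite and*
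$$(y-x)\big(\tilde g(y)-g(x)\big)\ge0. \tag{1}$$

**Proof.** If $\nu_i\ne0$, then $r_i-c$ is strictly concave. Otherwise it is strictly decreasing. It is continuous and equals the utility except possibly at $0$. This gives the first two claims.

For $0<\epsilon<1$, optimality and convexity give
$$r_i(x+\epsilon(y-x))-r_i(x)\le\epsilon\,(c(y)-c(x))$$
for every feasible $y$. Hence $g(x)(y-x)\le c(y)-c(x)$. Taking $y=q$ shows that $g(x)$ is finite even if $x=0$. Adding the corresponding inequality for $\tilde g$ gives (1). ∎

In particular, every equilibrium is pure and has $\nu_i\ne0$ for all $i$. Moreover, at least $K$ users are active almost surely. Otherwise some user $i$ with $r_i(0)>0$ would be inactive with positive probability.

## 4 Full-information Setting

The two proofs in this section work for arbitrary $F_1,\dots,F_N$, so we state the results in that generality.

### 4.1 $\mathcal M_V$: Existence

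**Theorem 2.** *For independent types, $\mathcal M_V$ has a PNE.*

**Proof.** Let $\mu=(\mu_1,\dots,\mu_N)$ be laws of actions on $[0,1]$, with the weak topology, and let $\epsilon\ge0$. Define $r_i^{\epsilon,\mu}$ as above, after adding $\epsilon$ to the rate of every rival. The function $H_i(t)$ is a polynomial in the numbers $\int e^{-(x+\epsilon)t}d\mu_j(x)$. So $r_i^{\epsilon,\mu}(x)$ is continuous in $(\epsilon,\mu)$ for each $x>0$.

We claim that the maximizer of each type, and the value of $r_i^{\epsilon,\mu}$ there, are also continuous. Suppose $r^n\to r$ pointwise on $(0,\infty)$, and maximizers $x_n$ converge to $x$. Each $r^n$ is nondecreasing and $r$ is continuous, so $\limsup r^n(x_n)\le r(x)$. Comparison with fixed positive actions gives
$$\liminf\,\big(r^n(x_n)-c(x_n)\big)\ge\max(r-c).$$
Thus $x$ maximizes $r-c$ and $r^n(x_n)\to r(x)$, proving the claim.

For $\epsilon>0$, map $\mu$ to the laws of the maximizers. This map is continuous, so the Schauder–Tychonoff theorem gives a fixed point $\mu^\epsilon$. Its actions $X_i^\epsilon$ satisfy
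$$\sum_i\mathbb E\,r_i^{\epsilon,\mu^\epsilon}(X_i^\epsilon)\le\sum_i\mathbb E\,r_i^{\epsilon,\mu^\epsilon}(X_i^\epsilon+\epsilon)=R .$$
Let $\epsilon\to0$ along a sequence on which $\mu^\epsilon$ converges. We obtain actions $X_i$ that maximize $r_i-c$ against each other, with $\sum_i\mathbb E\,r_i(X_i)\le R$.

Let $m$ be the random number of active users, and set $V_{N+1}=0$. Then
$$\sum_i\mathbb E\,r_i(X_i)=\mathbb E\big[V_1+\dots+V_m+(N-m)V_{m+1}\big].$$
The bracket is at least $R$, and exceeds $R$ when $m<K$. Hence $m\ge K$ almost surely. By independence, a user who is inactive with positive probability has $r_i(0)=0$. Lemma 1 shows that the profile is a PNE. ∎

### 4.2 $\mathcal M_V$: Uniqueness under a Condition on the Prize Gaps

**Theorem 3.** *Suppose that types are independent and that $(N-k)(N-k+1)\Delta_k$ is nonincreasing in $k\in\{1,\dots,N-1\}$. Then $\mathcal M_V$ has exactly one equilibrium.*

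An example with strictly concave prizes is $V_k=1-1/(N-k+1)$.

**Proof.** First fix a deterministic profile $\boldsymbol x$. Let $\pi_i(\boldsymbol x)$ and $\gamma_i(\boldsymbol x)$ be the reward and marginal reward of user $i$. Let $A_l$ be the set of rivals of $l$ whose clocks have not rung by time $t$. Put $d_m=\Delta_{N-m}$ for $1\le m<N$, and $d_m=0$ for $m\le0$.

The function $H_l=\mathbb E\,V_{N-|A_l|}$ is multi-affine in the variables $p_j=e^{-x_jt}$. For distinct $i,j,l$,
$$p_i\partial_{p_i}H_l=\mathbb E[1_{i\in A_l}d_{|A_l|}],\qquad p_ip_j\partial_{p_i}\partial_{p_j}H_l=\mathbb E[1_{i,j\in A_l}(d_{|A_l|}-d_{|A_l|-1})].$$
Since $\partial_{p_l}H_i=\partial_{p_i}H_l$, we also have
$$e^{-x_it}\,d\nu_i(t)=\sum_{l\ne i}x_le^{-x_lt}\,\mathbb E[1_{i\in A_l}d_{|A_l|}]\,dt. \tag{2}$$

For a direction $\boldsymbol\delta$, let $J=\sum_{i,j}\delta_i\delta_j\,\partial\gamma_i/\partial x_j$. On the positive orthant $\sum_l\pi_l=R$. Differentiating this identity twice along $\boldsymbol\delta$ gives
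$$-2J=\sum_l\sum_{i,j\ne l}\delta_i\delta_j\frac{\partial^2\pi_l}{\partial x_i\partial x_j}-\sum_i\delta_i^2\frac{\partial^2\pi_i}{\partial x_i^2}.$$
Use $\pi_l=\int x_le^{-x_lt}H_l\,dt$ in the first sum and (2) in the second. This gives
$$-2J=\sum_l\int_0^\infty x_le^{-x_lt}\,t^2\,\mathbb E\,Q_{A_l}(\boldsymbol\delta)\,dt, \tag{3}$$
where, for $|A|=m$,
$$Q_A(\boldsymbol\delta)=(d_m+d_{m-1})\sum_{j\in A}\delta_j^2+(d_m-d_{m-1})\Big(\sum_{j\in A}\delta_j\Big)^2 .$$

Let $\Omega$ be the convex set of profiles with at least $K$ active users. Only sets with $|A_l|\ge N-K$ contribute to (2) and (3), and on $\Omega$ each such $A_l\cup\{l\}$ contains an active user. The integrands and their derivatives therefore decay exponentially, locally uniformly on $\Omega$. So $\gamma$ is continuously differentiable on $\Omega$, and (3) holds there.

The form $Q_A$ has eigenvalue $d_m+d_{m-1}$ on vectors with sum zero, and eigenvalue $(m+1)d_m-(m-1)d_{m-1}$ on constant vectors. The hypothesis says that the latter is nonnegative. Hence $J\le0$, and integration along a segment gives
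$$\sum_i(y_i-x_i)\big(\gamma_i(\boldsymbol y)-\gamma_i(\boldsymbol x)\big)\le0\qquad(\boldsymbol x,\boldsymbol y\in\Omega). \tag{4}$$

The inequality is strict if $x_i\ne y_i$ and $x_l>0$ for some $i\ne l$. To see this, take $\boldsymbol\delta=\boldsymbol y-\boldsymbol x$ and an interior point of the segment.

- If $\boldsymbol\delta$ is not constant on the set $A$ of all rivals of $l$, then $Q_A(\boldsymbol\delta)>0$, because the hypothesis forces $d_{N-1}=\Delta_1>0$.
- Otherwise all users are active at that point. Each set $A$ of $N-K$ rivals of $l$ then occurs with positive probability, and $Q_A$ is positive definite.

Now let $\boldsymbol X$ and $\boldsymbol Y$ be the actions in two distinct equilibria. Both lie in $\Omega$ almost surely. By independence and $\nu_i\ne0$, inequality (4) is strict with positive probability. Each summand is at most $2V_1$, since $x_i\gamma_i\le V_1$, so we may take expectations term by term. Conditioning the $i$-th term on $\theta_i$ and using (1) shows that its expectation is nonnegative. This is a contradiction. ∎

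Inequality (4) fails for general prizes. For $V=(1,1,0)$ and $\boldsymbol x=(1,1,0)$, formula (3) reads $-2J=7\delta_3^2-\frac12\delta_3(\delta_1+\delta_2)$, which is negative at $\boldsymbol\delta=(8,8,1)$. The next section needs a different method.

## 5 Partial-information Setting

We now drop the condition on the prize gaps. We first show that every equilibrium is symmetric. We then compare two symmetric strategies that take finitely many values, and finally pass to a general distribution.

### 5.1 $\mathcal M_V$: Every Equilibrium Is Symmetric

For $[0,1]$-valued random variables $X,Y$ on one probability space, put
$$S_X(t)=\mathbb Ee^{-Xt},\qquad B_{XY}(t)=\mathbb E\big[e^{-Yt}-e^{-Xt}+(Y-X)te^{-Xt}\big].$$

**Lemma 4.** *Suppose $\Pr(X\ne Y)>0$, and let $h=S_Y-S_X$. For $t>0$,*
$$B_{XY}>\frac{h^2}{2\min\{\Pr(X\ne Y),\ \max(S_X,S_Y)\}}. \tag{5}$$
*Let $\nu,\tilde\nu$ be finite measures with marginal rewards $g,\tilde g$. If $(X,Y)$ satisfies (1) almost surely, with finite terms, then*
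$$\int B_{XY}\,d\nu+\int B_{YX}\,d\tilde\nu\le\int h\,d(\nu-\tilde\nu). \tag{6}$$

**Proof.** The function
$$k(a,b)=a\log(a/b)-a+b=\int_b^a\frac{a-z}{z}\,dz$$
is convex and homogeneous of degree one. It exceeds $(a-b)^2/(2\max(a,b))$ when $a\ne b$.

We have $B_{XY}=\mathbb E\,k(e^{-Xt},e^{-Yt})>0$, which proves (5) where $h=0$. Elsewhere, apply Jensen's inequality on $W=\{X\ne Y\}$ to get
$$B_{XY}\ge k\big(\mathbb E[e^{-Xt}1_W],\ \mathbb E[e^{-Yt}1_W]\big).$$
The two arguments differ by $h$ and are at most the minimum in (5). This proves (5).

For (6), take expectations in $(Y-X)g(X)+(X-Y)\tilde g(Y)\le0$. By Tonelli's theorem applied to $k\ge0$, the two terms become $\int(B_{XY}-h)\,d\nu$ and $\int(B_{YX}+h)\,d\tilde\nu$. ∎

**Lemma 5.** *In any equilibrium, two users with the same type distribution use the same strategy.*

**Proof.** Let $X$ and $Y$ be the strategies of users 1 and 2, evaluated at the same random type. Suppose $\Pr(X\ne Y)>0$. Write $a=S_X$, $b=S_Y$ and $h=b-a$.

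Let $M(t)$ count the other $N-2$ clocks that ring by time $t$. The functions $U=\mathbb E\,V_{M+1}$ and $L=\mathbb E\,V_{M+2}$ are nonincreasing, and $D=U-L\ge0$. We have
$$H_1=bU+(1-b)L,\qquad H_2=aU+(1-a)L .$$
Therefore $d\nu_1\ge b|U'|\,dt$ and $d\nu_2\ge a|U'|\,dt$. By (5) and $\nu_1\ne0$,
$$\int B_{XY}\,d\nu_1+\int B_{YX}\,d\nu_2>\int\frac{h^2}{2\max(a,b)}\,d(\nu_1+\nu_2)\ge\frac12\int h^2|U'|\,dt .$$
On the other hand, $H_1-H_2=hD$, $h(0)=0$ and $-D'\le|U'|$. Hence
$$\int h\,d(\nu_1-\nu_2)=-\frac12\big[h^2D\big]_0^\infty-\frac12\int h^2D'\,dt\le\frac12\int h^2|U'|\,dt .$$
This contradicts (6). ∎

In a symmetric equilibrium the action $X$ is positive almost surely. Otherwise all rivals would be inactive with positive probability, and $0$ would not be a best response.

For any $X$ with values in $(0,1]$, the function $S_X$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$. Let $t_X$ be its inverse. If all rivals play $X$, then $H_i=\Phi(S_X)$, where
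$$\Phi(p)=\sum_{k=1}^NV_k\binom{N-1}{k-1}(1-p)^{k-1}p^{N-k}.$$
Its derivative
$$\Phi'(p)=(N-1)\sum_{k=1}^{N-1}\Delta_k\binom{N-2}{k-1}(1-p)^{k-1}p^{N-1-k}$$
is positive on $(0,1)$. The marginal reward against $X$ is the strictly decreasing function
$$G_X(x)=\int_0^1t_X(p)\,e^{-x\,t_X(p)}\,\Phi'(p)\,dp .$$

Call two $(0,1]$-valued variables $X,Y$ *compatible* if
$$(Y-X)\big(G_Y(Y)-G_X(X)\big)\ge0\quad\text{almost surely.} \tag{7}$$
By Lemma 1, any two symmetric equilibria are compatible. We will show that compatible variables are equal.

### 5.2 $\mathcal M_V$: Finitely Many Types

The main tool is the following fact about exponential sums. It is proved in the appendix.

**Lemma 6.** *Let $\lambda_0>\dots>\lambda_n>0$, and let $s_0,\dots,s_n$ be alternating signs. Let $n$ distinct points cut $\mathbb R$ into open intervals $I_0,\dots,I_n$, from left to right. There are $a_0,\dots,a_n>0$ such that $f(t)=\sum_ls_la_le^{-\lambda_lt}$ satisfies, for every $m$ and all $t\in I_m$,*
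$$0<s_mf(t)\le a_me^{-\lambda_mt},\qquad -s_mf'(t)\le a_m\lambda_me^{-\lambda_mt}.$$

In this subsection $(X,Y)$ takes finitely many values in $(0,1]^2$. A *value* means one of positive probability. Define $u(t)$ by
$$S_Y(u(t))=S_X(t).$$
Then $u$ is an increasing bijection of $(0,\infty)$, and $t-u(t)$ has the sign of $S_X(t)-S_Y(t)$.

The next lemma says that every oscillation of $t/u(t)$ around $1$ is matched by an oscillation of $Y/X$ that is at least as large.

**Lemma 7.** *Let $0<t_0<\dots<t_n$ and $u_m=u(t_m)$. Suppose the signs $s_m=\operatorname{sgn}(t_m-u_m)$ are nonzero and alternate. Call a value $(x,y)$ $m$-good if $s_m(yu_m-xt_m)\ge0$. Then there are $m$-good values $(x_m,y_m)$ and numbers $\lambda_m$ strictly between $x_m$ and $y_m$ such that $\lambda_0>\dots>\lambda_n$.*

Note that an $m$-good value has $\operatorname{sgn}(y-x)=s_m$.

**Proof.** Let $A_m$ be the union, over $m$-good values, of the open segments between $x$ and $y$. Put $b_{-1}=\infty$ and
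$$b_m=\sup\big(A_m\cap(0,b_{m-1})\big),\qquad\sup\emptyset=0 .$$
If $b_n>0$, choose $\lambda_n\in A_n\cap(0,b_{n-1})$. Then choose $\lambda_m\in A_m\cap(\lambda_{m+1},b_{m-1})$ for $m=n-1,\dots,0$. This is possible because $\lambda_{m+1}<b_m$, and it proves the lemma in this case.

Suppose instead that $b_n=0$. The intervals $J_m=(b_m,b_{m-1})$ cover $(0,\infty)$ up to finitely many points, and $J_m\cap A_m=\emptyset$. There are $a_m\ge0$ with sum one such that $\zeta(v)=\sum_ms_ma_me^{-vt_m}$ satisfies
$$0\le s_m\zeta(v)\le a_me^{-vt_m}\qquad(v\in J_m). \tag{8}$$
Indeed, apply Lemma 6 with exponents $t_n>\dots>t_0$ and the distinct cut points $b_m+(n-m)\epsilon$ for $0\le m<n$. Normalize the coefficients and let $\epsilon\to0$ along a subsequence.

Define
$$\Gamma(x,y)=\sum_m\frac{s_ma_m}{t_m}\big(e^{-xt_m}-e^{-yu_m}\big).$$
The definition of $u$ gives $\mathbb E\,\Gamma(X,Y)=0$. We can also write
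$$\Gamma(x,y)=\int_x^y\zeta(v)\,dv-\sum_m\frac{a_m}{t_m}\kappa_m,\qquad \kappa_m=s_m\big(e^{-yu_m}-e^{-yt_m}\big)>0 .$$

Fix a value $(x,y)$ and consider the part of the oriented integral that lies in $J_m$. By (8), it is nonpositive unless $\operatorname{sgn}(y-x)=s_m$ and the segment meets $J_m$. In that case $(x,y)$ is not $m$-good, so
$$s_m\big(e^{-xt_m}-e^{-yt_m}\big)<\kappa_m .$$
By (8), the part is at most $a_m/t_m$ times the left side.

In every case the part is thus at most $a_m\kappa_m/t_m$, and it is strictly smaller if $a_m>0$. Hence $\Gamma<0$ at every value, a contradiction. ∎

To pass to a limit later, we keep track of a margin. With $t=t_X(p)$ and $u=t_Y(p)$, define
$$\omega(x,y;t,u)=e^{-\max(t,u)}\min\big\{|xt-yu|,\ \min(t,u)\,|x-y|\big\},$$
$$\sigma_{XY}(x,y)=\int_0^1\min(t,u)\,\omega(x,y;t,u)\,\Phi'(p)\,dp\ \ge0 .$$
This definition makes sense for all $(0,1]$-valued $X$ and $Y$.

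**Lemma 8.** *Suppose $(X,Y)$ takes finitely many values and $\Pr(X\ne Y)>0$. Then some value $(x,y)$ with $x\ne y$ satisfies*
$$\operatorname{sgn}(y-x)\,\big(G_X(x)-G_Y(y)\big)>\sigma_{XY}(x,y).$$
*In particular, $X$ and $Y$ are not compatible.*

**Proof.** If $S_X=S_Y$, then $u=t$, and any value with $x\ne y$ works by the mean value theorem.

Otherwise the exponential sum $S_X-S_Y$ has finitely many zeros. Its sign changes cut $(0,\infty)$ into intervals $I_0,\dots,I_n$. On $I_m$ we have $s_m(t-u(t))\ge0$, with alternating signs $s_m$. The map $u$ fixes the cut points, so it maps each $I_m$ to itself.

Choose $t_m\in I_m$ so that $s_mt_m/u(t_m)$ is close to the supremum of $s_mt/u(t)$ on $I_m$. Precisely, it should exceed $s_m$, and also each of the finitely many numbers $s_my/x$ that lie strictly below the supremum. Every $m$-good value then satisfies
$$s_m\big(y\,u(t)-xt\big)\ge0\qquad\text{for all }t\in I_m. \tag{9}$$

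Take $(x_m,y_m)$ and $\lambda_m$ from Lemma 7. Take $f$ and $a_m$ from Lemma 6, with these exponents and the above cut points. Fix $t\in I_m$, write $u=u(t)$, and set
$$\xi=\sum_ls_la_le^{-x_lt},\qquad\eta=\sum_ls_la_le^{-y_lu}.$$
Since $\lambda_l$ lies between $x_l$ and $y_l$ and $\operatorname{sgn}(y_l-x_l)=s_l$, termwise comparison gives $\xi\ge f(t)$ and $\eta\le f(u)$.

Let $f_m$ be $f$ with its $m$-th term removed. The derivative bound in Lemma 6 says that $s_mf_m$ is nondecreasing on $I_m$. As $s_m(t-u)\ge0$, we get $f_m(t)\ge f_m(u)$. Using (9) for the $m$-th term,
$$\begin{aligned}\xi-\eta&\ge a_m|e^{-x_mt}-e^{-y_mu}|+\sum_{l\ne m}a_l\Big(|e^{-x_lt}-e^{-\lambda_lt}|+|e^{-\lambda_lu}-e^{-y_lu}|\Big)\\&\ge\sum_la_l\,\omega(x_l,y_l;t,u).\end{aligned}$$
The last step is the mean value theorem, as all qualities are at most $1$.

Except at finitely many $t$, one of two cases holds.

- If $t>u$, then $\xi\ge f(t)>0$ and $t\xi-u\eta=u(\xi-\eta)+(t-u)\xi$.
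- If $t<u$, then $\eta\le f(u)<0$ and $t\xi-u\eta=t(\xi-\eta)+(t-u)\eta$.

In both cases $t\xi-u\eta>\min(t,u)(\xi-\eta)$. Put $t=t_X(p)$ and integrate against $\Phi'(p)\,dp$ to obtain
$$\sum_la_ls_l\big(G_X(x_l)-G_Y(y_l)\big)>\sum_la_l\,\sigma_{XY}(x_l,y_l).$$
Some index $l$ therefore gives the required value. ∎

### 5.3 $\mathcal M_V$: General Distributions

Approximation alone does not extend Lemma 8, because the value it finds could drift toward quality zero or toward the diagonal. The types responsible have small probability. The next lemma, proved in the appendix, lets us control them.

**Lemma 9.** *For every $(0,1]$-valued $Y$ there is $w>0$ with the following property. If $Z$ is compatible with $Y$ and $\Pr(Z\ne Y)\le w$, then $Z=Y$ almost surely.*

**Theorem 10.** *Let the types be independent with a common distribution $F$, with caps and convex costs as in Section 3. For every $F$ and all prizes $V_1\ge\dots\ge V_N=0$ with $V_1>0$, the mechanism $\mathcal M_V$ has exactly one equilibrium. It is pure and symmetric, and almost every type is active.*

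**Proof.** By Theorem 2 and Section 5.1, it remains to show that compatible variables $X,Y$ are equal. Suppose they are not.

We will use the following continuity property. If $(0,1]$-valued variables $Z_n$ converge in law to a $(0,1]$-valued $Z$, then $t_{Z_n}\to t_Z$ pointwise. Since $te^{-xt}\le1/x$, it follows that $G_{Z_n}(x_n)\to G_Z(x)$ whenever $x_n\to x>0$.

*Step 1: a finite approximation.* Take $w$ from Lemma 9 for $Y$. Choose $\rho>0$ so small that
$$W=\{X\ne Y,\ \min(X,Y,|X-Y|)<\rho\}$$
has $\Pr(W)\le w$ and $\Pr(W)<\Pr(X\ne Y)$. Put $X_n=\lceil nX\rceil/n$ and $Y_n=\lceil nY\rceil/n$.

We define $Z_n$ as a function of $(X_n,Y_n,1_W)$. Outside $W$ it equals $Y_n$. On $W$ it lies in the closed segment between $X_n$ and $Y_n$, and satisfies
$$\big(G_{Z_n}(Z_n)-G_{X_n}(X_n)\big)(v-Z_n)\le0\quad\text{for all }v\text{ in that segment.} \tag{10}$$
Such a variable exists by Brouwer's theorem. Apply it to the finite-dimensional map that, on $W$, sends $Z$ to the projection of $Z+G_Z(Z)-G_{X_n}(X_n)$ onto the segment.

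*Step 2: $Z_n\to Y$ along a subsequence.* Pass to a subsequence on which $Z_n$ converges in law to some $Z^*$. Since $Z_n\ge\min(X,Y)$, the limit is positive almost surely.

At almost every point of $W$, each limit point $z$ of $Z_n$ lies between $X$ and $Y$. It satisfies $(G_{Z^*}(z)-G_X(X))(v-z)\le0$ for all $v$ between them. Only one $z$ does so, because $G_{Z^*}$ is strictly decreasing. Thus $Z_n$ converges almost surely to a variable $Z$ with the law of $Z^*$, and $Z=Y$ outside $W$.

Taking $v=Y$ gives
$$\big(G_Z(Z)-G_X(X)\big)(Y-Z)\le0 .$$
Since $Z$ lies between $X$ and $Y$, (7) gives
$$\big(G_Y(Y)-G_X(X)\big)(Y-Z)\ge0 .$$
Subtracting shows that $Z$ and $Y$ are compatible. Lemma 9 yields $Z=Y$.

*Step 3: the contradiction.* For large $n$ we have $\Pr(X_n\ne Z_n)>0$. Lemma 8 gives a value $(x_n,z_n)$ with $x_n\ne z_n$ and
$$\operatorname{sgn}(z_n-x_n)\big(G_{X_n}(x_n)-G_{Z_n}(z_n)\big)>\sigma_{X_nZ_n}(x_n,z_n)\ge0 .$$
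By (10) with $v=X_n$, this value is not taken on $W$. It is therefore the rounding of a point in the compact set
$$\mathcal C=\big\{(x,y)\in[\rho,1]^2:\ |x-y|\ge\rho,\ \ (y-x)(G_Y(y)-G_X(x))\ge0\big\}.$$
Along a further subsequence, $(x_n,z_n)\to(x,y)\in\mathcal C$. Step 2 and Fatou's lemma give
$$0\ge\operatorname{sgn}(y-x)\big(G_X(x)-G_Y(y)\big)\ge\sigma_{XY}(x,y).$$
So $\sigma_{XY}(x,y)=0$, which forces $x\,t_X(p)=y\,t_Y(p)$ for all $p$. Then $G_Y(y)=(x/y)\,G_X(x)$, and
$$(y-x)\big(G_Y(y)-G_X(x)\big)=-\frac{(y-x)^2}{y}\,G_X(x)<0 .$$
This contradicts $(x,y)\in\mathcal C$. ∎

Taking $V=(R,0,\dots,0)$ and costs proportional to $x/q$ gives the mechanism that Xia et al. left open. The distribution of $q$ may have atoms, and its support may reach down to zero.

## 6 Conclusions and Future work

We studied ranked proportional allocation with independent types, convex costs and nonincreasing prizes ending in zero. An equilibrium always exists. It is unique for all such prizes when types are identically distributed, and for all type distributions under the gap condition of Theorem 3.

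Three questions are not settled here. The first is whether uniqueness holds for all prize vectors when the type distributions differ, in particular under full information. The second is what happens when types are correlated. The third is whether the equilibrium of Theorem 10 can be computed efficiently.

## References

- Chawla, S., and Hartline, J. D. 2013. Auctions with unique equilibria. In *Proc. ACM EC*.
- Clark, D. J., and Riis, C. 1996. A multi-winner nested rent-seeking contest. *Public Choice* 87.
- Einy, E.; Haimanko, O.; Moreno, D.; Sela, A.; and Shitovitz, B. 2015. Equilibrium existence in Tullock contests with incomplete information. *Journal of Mathematical Economics* 61:241–245.
- Ewerhart, C. 2014. Unique equilibrium in rent-seeking contests with a continuum of types. *Economics Letters* 125.
- Ewerhart, C., and Quartieri, F. 2020. Unique equilibrium in contests with incomplete information. *Economic Theory* 70:243–271.
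- Fu, Q., and Lu, J. 2012. Micro foundations of multi-prize lottery contests: A perspective of noisy performance ranking. *Social Choice and Welfare* 38.
- Fu, Q.; Wu, Z.; and Zhu, Y. 2022. On equilibrium existence in generalized multi-prize nested lottery contests. *Journal of Economic Theory* 200:105377.
- Fu, Q.; Wu, Z.; and Zhu, Y. 2023. On equilibrium uniqueness in generalized multi-prize nested lottery contests. *Games and Economic Behavior* 139:180–199.
- Goodman, J. C. 1980. Note on existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 48.
- Haimanko, O. 2021. Bayesian Nash equilibrium existence in (almost continuous) contests. *Economic Theory* 71:1231–1258.
- Karlin, S. 1968. *Total Positivity*. Stanford University Press.
- Pólya, G., and Szegő, G. 1976. *Problems and Theorems in Analysis II*, Part Five. Springer.
- Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 33.
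- Szidarovszky, F., and Okuguchi, K. 1997. On the existence and uniqueness of pure Nash equilibrium in rent-seeking games. *Games and Economic Behavior* 18.
- Xia, Y.; Qin, T.; Yu, N.; and Liu, T.-Y. 2014. Incentivizing high-quality content from heterogeneous users: On the existence of Nash equilibrium. In *Proc. AAAI*.
- Yamazaki, T. 2008. On the existence and uniqueness of pure-strategy Nash equilibrium in asymmetric rent-seeking contests. *Journal of Public Economic Theory* 10.

## Appendix: Omitted Proofs

### Proof of Lemma 6

We use Descartes' rule for exponential sums (Pólya and Szegő 1976). Let $\lambda_0>\dots>\lambda_n$ be real. The number of real zeros of a nonzero sum $\sum_lc_le^{-\lambda_lt}$, counted with multiplicity, is at most the number of sign changes in $c_0,\dots,c_n$.

Call such a sum *full* if it has $n$ distinct real zeros. Its coefficients are then nonzero and alternate, and its zeros are simple. The term with index $0$ dominates at $-\infty$. So on the $m$-th interval cut out by its zeros, the sum has the sign of $c_m$.

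**Claim.** *A full sum $f$ satisfies $|f(t)|\le|c_m|e^{-\lambda_mt}$ on its $m$-th interval $I_m$.*

We use induction on $n$, the case $n=0$ being trivial. Replacing $t$ by $-t$ if necessary, assume $m<n$. Multiplying by $e^{\lambda_mt}$, assume $\lambda_m=0$, so that $\lambda_n<0$.

At a finite endpoint of $I_m$ the function $f$ vanishes. An infinite endpoint occurs only for $m=0$, and there $f\to c_m$. If the claim fails, $|f|$ therefore has a maximum greater than $|c_m|$ at some $t^*\in I_m$, where $f'(t^*)=0$. Consider
$$\tilde f=f+\frac{f'}{\lambda_n}=\sum_{l<n}c_l\Big(1-\frac{\lambda_l}{\lambda_n}\Big)e^{-\lambda_lt}.$$
Its coefficients have the signs of $c_0,\dots,c_{n-1}$, and its $m$-th coefficient is $c_m$. Rolle's theorem for $e^{\lambda_nt}f$ gives a zero of $\tilde f$ in each of $I_1,\dots,I_{n-1}$. So $\tilde f$ is full, and $t^*$ lies in its interval of index $m-1$ or $m$. Since $\tilde f(t^*)=f(t^*)$ has the sign of $c_m$, the index is $m$. Induction gives $|f(t^*)|\le|c_m|$, a contradiction. This proves the claim.

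By linear algebra, some nonzero sum $f$ with the given exponents vanishes at the $n$ given points. It is full. After changing its sign if necessary, its coefficients are $s_la_l$ with $a_l>0$. The claim gives the first assertion of the lemma.

All exponents are positive, so $f(\infty)=0$. By Rolle's theorem, $-f'=\sum_ls_la_l\lambda_le^{-\lambda_lt}$ has a zero in each of $I_1,\dots,I_n$, and so it is full. Its intervals of index $m-1$ and $m$, with their common endpoint, cover $I_m$. On the former, $-s_mf'\le0$. On the latter, the claim gives $-s_mf'\le a_m\lambda_me^{-\lambda_mt}$. ∎

### Proof of Lemma 9

We first choose the constants. If $\Phi'(0)>0$, put $\alpha=0$. Otherwise the polynomial $\Phi$ is convex on $[0,2\alpha]$ for some $\alpha\in(0,1/4)$, and we require $w\le\alpha$. Let
$$\mu=\min_{[\alpha,1/2]}\Phi'>0,\qquad C=\max_{[0,1]}|\Phi''| .$$
Choose $T$ with $S_Y(T)\le1/8$. We also require $w\le1/8$ and $Cw(1+2e^T)<2\mu$.

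Suppose $Z$ is compatible with $Y$ and $0<\Pr(Z\ne Y)\le w$. Write $a=S_Y$ and $b=S_Z$. Then $|a-b|\le w$, and $a(T),b(T)\le1/4$. Put
$$\mathcal R(a,b)=\Phi(b)-\Phi(a)-(b-a)\Phi'(a).$$

Apply (6) with $d\nu=\Phi'(a)\,|da|$ and $d\tilde\nu=\Phi'(b)\,|db|$. Its right side is
$$\int(b-a)\big(\Phi'(b)\,db-\Phi'(a)\,da\big)=-\frac12\int\mathcal R(a,b)\,|da|-\frac12\int\mathcal R(b,a)\,|db| .$$
To check this equality, subtract the differential of $\frac12(b-a)(\Phi(b)-\Phi(a))$, a function that vanishes at $t=0$ and $t=\infty$. Hence
$$\int\Big[B_{YZ}\Phi'(a)+\tfrac12\mathcal R(a,b)\Big]|da|+\int\Big[B_{ZY}\Phi'(b)+\tfrac12\mathcal R(b,a)\Big]|db|\le0. \tag{11}$$

We show that the first integral is positive. Write $B=B_{YZ}$ and $M=\int_{\alpha\le a\le1/2}B\,|da|$. Then $M>0$ by (5), and $M<\infty$ by (6).

Where $a<\alpha$, convexity gives $\mathcal R(a,b)\ge0$. Everywhere, (5) gives
$$\mathcal R(a,b)\ge-\tfrac C2(a-b)^2\ge-CwB .$$
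Taylor's formula gives $B(t)=t^2\,\mathbb E\int_Y^Z(Z-v)e^{-vt}\,dv$. Since $v\le1$, the function $e^tB(t)$ is nondecreasing. Thus $B(t)\le e^TB(t')$ for $t\le t'\le T$, and
$$\int_{a\ge1/2}B\,|da|\le2e^T\int_{1/4\le a\le1/2}B\,|da|\le2e^TM .$$
The first integral in (11) is therefore at least $\mu M-\frac12Cw(1+2e^T)M>0$. The same argument with $a$ and $b$ exchanged shows that the second is positive. This contradicts (11). ∎
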